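# Recovering the Full Sample Pseudo Posterior from Normalized Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey-weighted pseudo posterior can be approximated by splitting a sample of size $n$ into $K$ subsets, rescaling the weights in each subset to total $n$, and taking the Wasserstein barycenter of the subset pseudo posteriors. The rescaling erases the subset weight totals. We ask whether any rule can still recover the full sample pseudo posterior from the subset pseudo posteriors. For exponential families under Poisson sampling with bounded weights, and $K\le n^{1-\eta}$, we give the answer at almost every parameter value. Recovery in total variation is possible if and only if $K=o(\sqrt n)$ or every affine function of the score is a quadratic form in the score. The latter condition holds for categorical responses with three or more categories and for normal responses of dimension two or more. It fails for binary, Poisson and univariate normal responses, for which we prove that no rule improves on the order $1/n+K^2/n^2$ of the barycenter's risk.

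## 1 Introduction

Bayesian models are often fitted to survey samples whose inclusion probabilities are related to the response. The pseudo posterior of Savitsky and Toth (2016) corrects for such informative sampling by raising each likelihood contribution to the power of its sampling weight. For large samples, Savitsky and Srivastava (2018) split the units at random into $K$ equal subsets, normalize the weights within each, and combine the subset pseudo posteriors through their Wasserstein barycenter. They call the result the generalized Wasserstein pseudo posterior (GWPP) and study its contraction for fixed $K$.

Without sampling weights, the subset posteriors lose no information, because their geometric mean is the full posterior. This identity underlies the methods of Neiswanger et al. (2014) and Scott et al. (2016). Normalizing within subsets breaks the identity, which makes it natural to ask how much the subset pseudo posteriors still determine.

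Earlier work mostly concerns particular combination rules. Averaged local estimators have risk $O(1/n+K^2/n^2)$ (Zhang et al. 2013), and a barycenter is within $o_P(n^{-1/2})$ of the full posterior when the local estimators are unbiased (Li et al. 2017). The bias corrections of Zhang et al. (2013) and Gu and Chen (2022) return to the subset data. The classical correction for averaged ratio estimators uses the subset totals (Murthy and Nanjamma 1959). The closest precedent for a statement about all rules is Liu and Ihler (2014). For unweighted data, they show that local maximum likelihood estimates lose nothing in a full exponential family, and that the loss in other models is governed by statistical curvature. We know of no corresponding analysis of normalized weights.

We show that normalization divides the full exponential families into two classes. In the first, the variation between subsets reveals the bias caused by normalization. A corrected rule then recovers the full sample pseudo posterior for $K$ up to $n^{1-\eta}$, for any $\eta>0$. In the second class, no rule recovers it once $K$ reaches order $\sqrt n$. For the common members of this class, the GWPP is minimax rate optimal among all rules.

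## 2 Motivating Example: Estimating Proportions

Suppose each unit falls in one of several categories, with population proportions $p_k$. Each subset of size $m=n/K$ contributes, through its pseudo posterior, a vector $T$ of weighted proportions. Let $R$ be a sampled unit's weight divided by the mean weight, and put $a_k=E[R^2 1\{Y=k\}]$. To first order, $T_k$ has bias $-(a_k-p_k\sum_l a_l)/m$, which averaging over subsets does not reduce.

With two categories, the variance between subsets estimates $(p_2^2a_1+p_1^2a_2)/m$. This is one equation in two unknowns, and it does not determine the bias. With three categories $k,l,r$, the covariance of $\log(T_k/T_l)$ and $\log(T_k/T_r)$ is approximately $a_k/(mp_k^2)$, so the bias can be estimated. The contrast recalls the theorem of Kotlarski (1967) on identifying three independent variables from their ratios.

This calculation is only suggestive. Higher cumulants might reveal the bias with two categories, and higher order bias might defeat the correction with three. Our theorems exclude both possibilities.

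Section 3 defines combination rules, Section 4 states the results, and Section 5 applies them to standard models. Section 6 discusses their scope.

## 3 Combining Normalized Subsets

### 3.1 Preliminaries: Subset Pseudo Posterior Distributions

Let $P_\theta$ have density $\exp\{\theta\cdot t(y)-\psi(\theta)\}$ with respect to a fixed measure, for $\theta\in\Theta\subset\mathbb R^d$. Write $\mu=\mu(\theta)=\nabla\psi(\theta)$ for the mean of $t$, and $z=t(Y)-\mu$ for the score. Given a prior density $\pi$, define for $x\in\mathbb R^d$
$$\Pi_x(d\theta)\propto \exp[n\{\theta\cdot x-\psi(\theta)\}]\,\pi(\theta)\,d\theta .$$

Split the sample into subsets $S_1,\dots,S_K$ of size $m=n/K$, and rescale the weights $w_i$ in each to total $n$. The pseudo posterior of subset $j$ is $\Pi_{T_j}$ and that of the full sample is $\Pi_{T_0}$, where
$$T_j=\frac{\sum_{i\in S_j}w_it(Y_i)}{\sum_{i\in S_j}w_i},\qquad T_0=\frac{\sum_{i=1}^n w_it(Y_i)}{\sum_{i=1}^n w_i}.$$
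Knowing $\Pi_{T_j}$ is equivalent to knowing $T_j$. We write $\bar T=K^{-1}\sum_{j=1}^KT_j$.

### 3.2 Preliminaries: Combination Rules

A *combination rule* is a measurable, possibly randomized, map from $(\Pi_{T_1},\dots,\Pi_{T_K})$ to a probability measure $\widehat\Pi$ on $\Theta$. It may use the model, the prior, $n$, $K$ and the constants in our conditions. Every procedure based only on draws from the subset pseudo posteriors is such a rule.

The GWPP is the rule $\overline\Pi=\arg\min_\Pi\sum_jW_2^2(\Pi,\Pi_{T_j})$, with Euclidean ground metric. The normalized geometric mean of the subset densities is the rule $\Pi_{\bar T}$.

## 4 Recovery of the Full Sample Pseudo Posterior

### 4.1 Setup

Population units carry independent pairs $(Y_i,w_i)$ with a common law whose first marginal is $P_\theta$. Unit $i$ is sampled with probability $1/w_i$, independently of the others. The conditional law of $w$ given $Y$, which we call the *design*, is unknown to the rule.

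We condition on the sample size $n$ and split at random. The sampled pairs are then independent, with law proportional to $w^{-1}$ times the population law, and $E$ denotes expectation under this law. With $R=w/Ew$ and $Z=Rz$,
$$E[Rf(Y)]=\int f\,dP_\theta,\qquad ER=1,\qquad EZ=0.$$
We write $T$ for a generic subset statistic, $\beta=ET-\mu$ for its bias, and $\Sigma=E[ZZ']$.

Fix a closed ball $\Theta_0$ in the interior of $\Theta$, with center $\theta_0$. We assess a rule by
$$\mathcal L(\widehat\Pi)=\sup E\,\mathrm{TV}(\widehat\Pi,\Pi_{T_0}),\qquad \mathcal R(\widehat\Pi)=\sup E\,W_2^2(\widehat\Pi,\delta_\theta),$$
with suprema over $\theta\in\Theta_0$ and all designs satisfying (A1) below. These are worst-case forms of the two criteria of Savitsky and Srivastava (2018), whose accuracy measure is $1-\mathrm{TV}$.

### 4.2 Cumulant-Corrected Pseudo Posterior Distribution

A *form* is a homogeneous polynomial. Suppose there are quadratic forms $Q_0,\dots,Q_d$, depending on $\theta$, such that almost surely
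$$1=Q_0(z),\qquad z_k=Q_k(z)\quad(k=1,\dots,d).\tag{1}$$
We take the solutions with smallest coefficient norm.

By repeated substitution, each monomial in $z$ of degree at most $a$ equals a form of degree exactly $a$, for every $a\ge2$. The moment vector
$$M_a=\big(E[R^az^\alpha]:|\alpha|\le a\big)$$
is therefore a known function of $\omega_1=\mu$ and $\omega_a=(EZ^\alpha:|\alpha|=a)$.

Fix an integer $L\ge2$. Let $\Omega$ be the product of $\mu(\Theta_0)$ and a compact box containing all possible values of $(\omega_2,\dots,\omega_L)$. Lemma D.1 expands $m^{a-1}$ times the cumulants of $T$ of order $a$ in terms of $\mu$ and $M_2,\dots,M_L$. It thereby defines functions $F_a(\omega)$ on $\Omega$, for $a=1,\dots,L$.

Let $\widehat F_a$ be $m^{a-1}$ times the order $a$ cumulants of the empirical distribution of $T_1,\dots,T_K$. With $\|x\|=\sum_{a=1}^Lm^{1-a/2}|x_a|$, take a measurable minimizer $\hat\omega$ of $\|\widehat F-F(\omega)\|$ over $\Omega$, and set
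$$\hat t=\bar T-\{F_1(\hat\omega)-\hat\omega_1\}.$$
The *cumulant-corrected pseudo posterior* is $\Pi_{\hat t}$. Its leading correction adds $K^{-1}\sum_jQ_k(T_j-\bar T)$ to coordinate $k$ of $\bar T$.

### 4.3 Main Results

The first three conditions apply throughout. The last three are alternative conditions on the score at a given $\theta$.

**(A1)** (Bounded weights) $1\le w\le\gamma$, for a fixed $\gamma>1$.

**(A2)** (Model and prior) The family is minimal. The set $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. The density $\pi$ is positive and continuous on $\Theta$.

**(A3)** (Subset size) $m\ge n^\eta$, for a fixed $\eta>0$.

**(A4)** (Quadratic score) The identities (1) have a solution.

**(A5)** (Non-quadratic score) Some $z_k$ is not almost surely equal to a quadratic form in $z$.

**(A6)** (No relation of degree $r$) For a given $r\ge3$, no nonzero form of degree $r$ vanishes almost surely at $z$.

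Condition (A1) is the weight bound of Savitsky and Srivastava (2018), and Poisson sampling satisfies their pairwise condition with constant zero. Condition (A4) is open in $\theta$, and (A6) implies (A5); see Appendices A and C.

Conditions (A4) and (A5) are essentially complementary. By Lemma D.5, each family satisfies either (A4) outside a closed null set of parameters or (A5) outside such a set.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $K$, $\theta\in\Theta_0$ or the design. All bounds are for sufficiently large $n$.

**Theorem 4.1.** *Assume (A1)–(A3).*

*(a) In every family, $\mathcal L(\Pi_{\bar T})\le CK/\sqrt n$.*

*(b) If (A4) holds on $\Theta_0$ and $L\ge\max(2,1/\eta)$, then*
$$\mathcal L(\Pi_{\hat t})\le C\sqrt{K/n},\qquad \mathcal R(\Pi_{\hat t})\le C/n .$$

Under (A4), the full sample pseudo posterior is thus recovered from subsets whose size is any positive power of $n$. The next result is the converse.

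**Theorem 4.2.** *Assume (A1)–(A3), and (A5) at $\theta_0$. If $K\ge c_0\sqrt n$ for a fixed $c_0>0$, then every combination rule has $\mathcal L(\widehat\Pi)\ge c$. This remains true if $\theta$ is known to equal $\theta_0$.*

Together these theorems answer our question. For $\theta_0$ outside a closed null set and $\Theta_0$ small enough,
$$\inf_{\widehat\Pi}\mathcal L(\widehat\Pi)\to0\quad\Longleftrightarrow\quad K=o(\sqrt n)\ \text{ or (A4) holds at }\theta_0 .$$

Our last result compares the barycenter with all other rules.

**Theorem 4.3.** *Assume (A1)–(A3).*

*(a) In every family, $c\,(1/n+K^2/n^2)\le\mathcal R(\overline\Pi)\le C\,(1/n+K^2/n^2)$.*

*(b) If (A6) holds at $\theta_0$ and $K\le n^{1-1/r}$, then every combination rule satisfies*
$$\mathcal R(\widehat\Pi)\ge c\,(1/n+K^2/n^2).$$

Part (a) is the familiar rate for averaging and is included for comparison. Part (b) shows that, under (A6), the term $K^2/n^2$ reflects information that is missing from the subset pseudo posteriors.

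Appendices A–C prove the theorems, using the lemmas of Appendix D. The lower bounds use Le Cam's two-point method. Part (b) also uses moment matching, in the spirit of Lepski et al. (1999).

## 5 Application to Standard Models

### 5.1 Categorical Responses

In a one-parameter family, a nonzero form is a multiple of $z^r$, so (A6) holds for every $r$. This includes binary responses.

With three or more categories, put $z_k=1\{Y=k\}-p_k$. For distinct categories $k,l,l'$,
$$1\{Y=k\}=p_k^2\Big(\frac{z_k}{p_k}-\frac{z_l}{p_l}\Big)\Big(\frac{z_k}{p_k}-\frac{z_{l'}}{p_{l'}}\Big).$$
Every function of $Y$ is therefore a quadratic form in the score, and (A4) holds. The minimax risk has order $1/n+K^2/n^2$ with two categories and order $1/n$ with three or more.

### 5.2 Normal Responses

Let the mean and covariance be unknown, and let $u$ be the standardized response. The score coordinates span the same space as the $u_i$ and the $u_iu_j-1\{i=j\}$.

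In dimension one, $(u^2-1)/u$ has a continuous distribution, so (A6) holds for every $r$. In higher dimensions, for $i\ne j$,
$$u_i=u_j(u_iu_j)-u_i(u_j^2-1),\qquad 1=(u_i^2-1)(u_j^2-1)-(u_iu_j)^2+u_i^2+u_j^2 .$$
Each $u_ku_l$ is itself a product of two scores, so (A4) holds.

One consequence is that adding noise can help. Suppose an independent standard normal draw is appended to each univariate response, and the bivariate model is fitted in each subset. The minimax risk then falls from order $1/n+K^2/n^2$ to order $1/n$.

### 5.3 Count Responses

Consider independent Poisson counts, or independent negative binomial counts with known sizes, each coordinate having its own mean. The support of $t$ is $\mathbb N^d$, on which no nonzero polynomial vanishes. Thus (A6) holds for every $r$, and the GWPP is minimax rate optimal whenever $K\le n^{1-\eta}$. This covers the simulation model of Savitsky and Srivastava (2018), in its natural parameters and with its size parameters held fixed.

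## 6 Concluding Remarks

Whether normalization within subsets can be undone depends on the quadratic identities satisfied by the score. When the subset weight totals are available, they should be kept, since $T_0$ is the average of the $T_j$ weighted by those totals. Our results measure the cost of discarding them.

The analysis is confined to full exponential families, Poisson sampling and equal subsets of polynomial size. The lower bounds carry over to any larger class of designs, but we have not extended Theorem 4.1 to dependent sampling. We have also not determined the minimax Wasserstein risk under (A5) beyond the range of Theorem 4.3(b), when the score satisfies a homogeneous relation.

## Appendix A: Proof of Theorem 4.1

**Part (a).** Lemma D.1(b) gives $E|\bar T-T_0|^2\le C/m^2$ and $E|T_0-\mu|^2\le C/n$. Both statistics therefore lie within the distance $\rho$ of $\mu$ required by Lemma D.2, except with probability $O(1/n+1/m^2)$. Part (ii) of that lemma gives the bound $C\sqrt n/m=CK/\sqrt n$.

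**Part (b).** Let $\mathcal V$ be the space of polynomials of degree at most two in $t(Y)$, modulo null sets. It does not depend on $\theta$. The linear map $Q\mapsto Q(t-\mu)$ from quadratic forms to $\mathcal V$ is smooth in $\mu$, and it is onto exactly when (A4) holds. Hence (A4) is an open condition, and the minimum norm solutions of (1) are smooth in $\mu$. It follows that $M_a$ is a Lipschitz function of $(\omega_1,\omega_a)$ on $\Omega$.

Write $F(\omega)=\omega+J(\omega)$ and $\varepsilon=m^{-1/2}$. For $\omega,\omega'\in\Omega$, let $e_b=|\omega_b-\omega_b'|$. By Lemma D.1(a),
$$|J_a(\omega)-J_a(\omega')|\le C\sum_{b<a}e_b+C\sum_{s=1}^{L-a}\varepsilon^{2s}\sum_{b\le a+s}e_b .$$
Since $e_b\le\varepsilon^{2-b}\|\omega-\omega'\|$, multiplying by $\varepsilon^{a-2}$ and summing over $a$ gives
$$\|J(\omega)-J(\omega')\|\le C\varepsilon\|\omega-\omega'\| .$$
For large $m$, this implies
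$$\|\omega-\omega'\|\le2\|F(\omega)-F(\omega')\|,\qquad |J_1(\omega)-J_1(\omega')|\le \frac Cm\|\omega-\omega'\| .\tag{2}$$

Now let $\omega$ be the true value. The variables $X_j=\sqrt m(T_j-\mu)$ are independent and have bounded moments of every order. Their empirical cumulants are polynomials in their empirical moments, and so have mean squared error $O(1/K)$. The weight $m^{1-a/2}$ in the norm converts errors in $\widehat F_a$ into errors in these cumulants. With Lemma D.1(a) and $m^{-L}\le1/n$, we obtain
$$E\|\widehat F-F(\omega)\|^2\le C(1/K+m^{-L})\le C/K .$$

By (2) and the definition of $\hat\omega$, we have $\|\hat\omega-\omega\|\le4\|\widehat F-F(\omega)\|$. Also $\beta=J_1(\omega)+O(m^{-L})$. Hence
$$E|J_1(\hat\omega)-\beta|^2\le \frac{C}{m^2K}+\frac C{n^2}\le\frac C{mn}.$$

Since $\hat t=\bar T-J_1(\hat\omega)$, Lemma D.1(b) yields $E|\hat t-T_0|^2\le C/(mn)$ and $E|\hat t-\mu|^2\le C/n$. Both $\hat t$ and $T_0$ lie within $\rho$ of $\mu$, except with probability $O(1/n)$. Lemma D.2(i) and (ii), with the compactness of $\Theta$, give the two bounds. ∎

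## Appendix B: Proof of Theorem 4.2

Let $G$ be the uniform law on $[1,\gamma]$. Call a population law *regular* if it equals $\{1+g(y,w)\}P_\theta(dy)G(dw)$, where $\theta\in\Theta_0$, $|g|\le1/2$, and
$$\int g(y,w)\,G(dw)=\int w^{-1}g(y,w)\,G(dw)=0\quad\text{for all }y .$$
Its first marginal is $P_\theta$. For every regular law, $R=w\int u^{-1}G(du)$, and
$$E[R^af(Y)]=\iint R^{a-1}f\,(1+g)\,dP_\theta\,dG .\tag{3}$$

By (A5) and the Hahn–Banach theorem in $L^1(P_{\theta_0})$, there is a bounded function $q(y)$ with
$$\int q\,zz'\,dP_{\theta_0}=0,\qquad v:=\int q\,z\,dP_{\theta_0}\ne0 .\tag{4}$$
Choose a bounded $h(w)$ with $\int hR^{-1}dG=\int h\,dG=0$ and $\int hR\,dG=1$.

Keeping $\theta=\theta_0$, we compare $g=0$ with $g=\lambda qh$, where $\lambda=\lambda_0\sqrt{m/K}$. Since $m/K\le c_0^{-2}$, the second law is regular when the constant $\lambda_0>0$ is small. By (3) and (4), the two laws have the same $\Sigma$, their values of $E[RZ]$ are $0$ and $\lambda v$, and each $M_a$ differs by $O(\lambda)$.

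Take $B>1/\eta$, let $D$ be as in Lemma D.4, and apply Lemma D.1 with $L\ge\max(2,D,B)$. Up to errors $O(m^{-L/2})$, the cumulants of $\sqrt m(T-\mu)$ under the two laws differ by:

- $O(\lambda m^{-1/2})$ at order one;
- $O(\lambda/m)$ at order two, because $\Sigma$ is common;
- $O(\lambda m^{1-a/2})$ at each order $3\le a\le D$.

Lemma D.4 shows that the Hellinger distance $H$ between the two laws of $T$ satisfies
$$KH^2\le CK\lambda^2/m+CKm^{-B}=C\lambda_0^2+o(1).$$
The total variation distance between the two laws of $(T_1,\dots,T_K)$ is at most $\sqrt K H$. Fix $\lambda_0$ so that it is eventually at most $1/2$.

Under $g=0$, responses and weights are independent, so the bias is zero. Under the second law, Lemma D.1(a) gives a bias $\beta_\lambda$ with $\sqrt n\beta_\lambda\to-\lambda_0v$, because $\lambda/m=\lambda_0/\sqrt n$.

By Lemmas D.1(b) and D.2(ii), $\Pi_{T_0}$ is within $o_P(1)$ in total variation of $\Pi_{\bar T}$ under the first law, and of $\Pi_{\bar T-\beta_\lambda}$ under the second. By Lemma D.2(iii), the distance between these two measures tends in probability to a constant $\tau>0$ under both laws. Thus, for any rule,
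$$\mathrm{TV}(\widehat\Pi,\Pi_{\bar T})+\mathrm{TV}(\widehat\Pi,\Pi_{\bar T-\beta_\lambda})\ge\tau-o_P(1).$$
Integrate this against the minimum of the two laws of $(T_1,\dots,T_K)$, which has mass at least $1/2$. The two expected losses sum to at least $\tau/2-o(1)$, uniformly over rules. ∎

## Appendix C: Proof of Theorem 4.3

Suppose two laws of $(T_1,\dots,T_K)$, with parameters $\theta$ and $\theta_0$, are within $1/2$ in total variation. Since $W_2(\widehat\Pi,\delta_\theta)+W_2(\widehat\Pi,\delta_{\theta_0})\ge|\theta-\theta_0|$, every rule then has
$$\mathcal R(\widehat\Pi)\ge|\theta-\theta_0|^2/8 .\tag{5}$$
With constant weights and $|\theta-\theta_0|=c/\sqrt n$, Pinsker's inequality and (5) give $\mathcal R(\widehat\Pi)\ge c/n$ for every rule.

**Part (a), upper bound.** Let $\vartheta$ be the inverse of $\mu(\cdot)$, and put $\theta_j=\theta+\vartheta'(\mu)(T_j-\mu)$. Then
$$W_2(\Pi_{T_j},\delta_{\theta_j})\le C(n^{-1/2}+|T_j-\mu|^2).$$
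This follows from Lemma D.2(i) when $|T_j-\mu|\le\rho$, and from the compactness of $\Theta$ otherwise.

The barycenter of absolutely continuous measures is the law of the average of suitably coupled draws from them (Agueh and Carlier 2011, Proposition 4.2). Minkowski's inequality therefore gives
$$W_2(\overline\Pi,\delta_\theta)\le C\Big(n^{-1/2}+|\bar T-\mu|+K^{-1}\sum_j|T_j-\mu|^2\Big).$$
By Lemma D.1, the right side has second moment $O(1/n+1/m^2)$.

**Part (a), lower bound.** The mean of $\overline\Pi$ is the average of the subset means. By Lemmas D.1 and D.2(i) and a second order expansion of $\vartheta$, its expectation at $\theta_0$ is
$$\theta_0+m^{-1}E[R^2f(Y)]+O(n^{-1/2}+m^{-3/2}),\qquad f=-\vartheta'(\mu)z+\tfrac12\vartheta''(\mu)[z,z].$$
In linear coordinates with $\nabla^2\psi(\theta_0)=I$, we have $f_k=-z_k-\frac12\sum_{i,j}\psi_{kij}z_iz_j$, where $\psi_{kij}=\int z_kz_iz_j\,dP_{\theta_0}$. Hence
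$$\int f\cdot z\,dP_{\theta_0}=-d-\tfrac12\sum_{k,i,j}\psi_{kij}^2<0,$$
so $f\ne0$.

Choose a bounded $\tilde q$ with $\int\tilde qf\,dP_{\theta_0}\ne0$, and take $g=\lambda\tilde qh$. By (3), $E[R^2f]\neq0$ for some small fixed $\lambda$. Jensen's inequality gives $\mathcal R(\overline\Pi)\ge c/m^2-C/n$. Combined with the bound $c/n$, this proves the claim.

**Part (b).** We first show that (A6) implies (A5). Multiplication by a monomial shows that no nonzero form of degree at most $r$ vanishes almost surely at $z$. Suppose $z_k=Q_k(z)$ for all $k$. The cubic forms $x_lQ_k(x)-x_kQ_l(x)$ vanish at $z$ and so are identically zero. Hence $Q_k(x)=x_k\ell(x)$ for a single linear form $\ell$; this is immediate when $d=1$. Almost surely, then, $z=0$ or $\ell(z)=1$. Since $\ell(z)$ has mean zero under $P_{\theta_0}$, it follows that $z=0$, contradicting minimality. We may therefore take $q$ and $v$ as in (4).

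For $2\le a\le r$, the monomials $z^\alpha$ with $|\alpha|=a$ are linearly independent. Choose bounded functions $q_\alpha(y)$ and $h_a(w)$ such that
$$\int q_\alpha z^{\alpha'}dP_{\theta_0}=1\{\alpha=\alpha'\}\quad(|\alpha'|=|\alpha|),\qquad \int h_aR^{b-1}dG=1\{a=b\}\quad(0\le b\le r).$$
For $(\theta,\xi,\lambda)$ near $(\theta_0,0,0)$, consider the regular law with
$$g=\lambda qh_2+\sum_{2\le|\alpha|\le r}\xi_\alpha q_\alpha h_{|\alpha|}.$$
By (3), every $M_b$ is smooth in $(\theta,\xi,\lambda)$. Among $M_2,\dots,M_r$, the coordinate $\xi_\alpha$ affects only $M_{|\alpha|}$.

Let $D$ be given by Lemma D.4 with $B=r$, and take $L\ge\max(D,r)$. Let $\Phi(\theta,\xi,\lambda,x)$ be the vector $(F_1,\dots,F_r)$ of Lemma D.1, with a real variable $x$ in place of $1/m$. At $(\theta_0,0,0,0)$, its Jacobian in $(\theta,\xi)$ is block triangular, with diagonal blocks $\nabla^2\psi(\theta_0),I,\dots,I$. The implicit function theorem gives a smooth solution $(\theta,\xi)(\lambda,x)$ of
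$$\Phi(\theta,\xi,\lambda,x)=\Phi(\theta_0,0,0,x)\tag{6}$$
for $(\lambda,x)$ near zero.

At $\lambda=0$ the solution is $(\theta_0,0)$, so every $M_b$ differs from its baseline value by $O(\lambda)$. At $x=0$, the first two blocks of (6), together with (4), force $\theta=\theta_0$ and $\xi_\alpha=0$ for $|\alpha|=2$. Thus $\theta-\theta_0$ and these $\xi_\alpha$ are $O(\lambda x)$. Consequently $\Sigma$ changes by $O(\lambda x)$, and $E[RZ]=\lambda v+O(\lambda x)$. The first block of (6) now reads
$$\mu(\theta)-\mu(\theta_0)=\lambda xv+O(\lambda x^2).\tag{7}$$

Set $x=1/m$, and compare the cumulants of $\sqrt m\{T-\mu(\theta_0)\}$ under this law and the baseline. Up to errors $O(m^{-L/2})$, those of order at most $r$ agree by (6), and those of order between $r+1$ and $D$ differ by $O(\lambda m^{(1-r)/2})$. The assumption on $K$ is equivalent to $K\le m^{r-1}$, so Lemma D.4 gives
$$KH^2\le CK\lambda^2m^{1-r}+CKm^{-r}\le C\lambda^2+o(1).$$
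Fix $\lambda>0$ small enough for (5) to apply. By (7), $|\theta-\theta_0|\ge c/m$, and so $\mathcal R(\widehat\Pi)\ge c/m^2=cK^2/n^2$. ∎

## Appendix D: Enabling Lemmas

We write $\kappa_\alpha$ for the cumulant with multi-index $\alpha$, and $X=\sqrt m(T-\mu)$.

**Lemma D.1.** *Under (A1) and (A2), $X$ has bounded moments of every order, and the following hold.*

*(a) For $|\alpha|=a\ge1$ and $s\ge0$, there are universal polynomials $k_{\alpha,s}$ in $M_2,\dots,M_{a+s}$ such that, for $L\ge a$,*
$$m^{a-1}\kappa_\alpha(T)=F_\alpha+O(m^{a-1-L}),\qquad F_\alpha=1\{a=1\}\mu^\alpha+\sum_{s=0}^{L-a}k_{\alpha,s}m^{-s}.$$
*If $a=1$, then $k_{\alpha,0}=0$ and $k_{\alpha,1}=-E[RZ^\alpha]$. If $a=2$, then $k_{\alpha,0}=EZ^\alpha$. If $a\ge3$, then $k_{\alpha,0}-EZ^\alpha$ is a polynomial in $M_2,\dots,M_{a-1}$. We write $F_a=(F_\alpha:|\alpha|=a)$.*

*(b) $|\beta|\le C/m$, $\;E|T_0-\mu|^2\le C/n$, and $E|\bar T-\beta-T_0|^2\le C/(mn)$.*

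*Proof.* Let $\bar Z$ and $\bar U$ be the subset means of $Z$ and $U=R-1$. Then $T-\mu=\bar Z/(1+\bar U)$, with $1+\bar U\ge1/\gamma$. The variables $Z$ and $U$ are centered with bounded moments, so $\bar Z$ and $\bar U$ are $O(m^{-1/2})$ in every $L^p$. This bounds the moments of $X$. It also shows that
$$T-\mu=\bar Z\sum_{l<2L}(-\bar U)^l+O(m^{-L})\quad\text{in every }L^p .$$

A cumulant of order $a$ of this sum is a signed sum of joint cumulants of $a$ products $\bar Z_k\bar U^l$. We apply the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of products as a sum over those partitions of the factors that connect all the products, each term being the product of the cumulants of the blocks.

A block of size one contributes zero. A block of size $b\ge2$ contributes $m^{1-b}$ times a cumulant of $(Z,U)$ of order $b$, which is a polynomial in $M_2,\dots,M_b$. A partition thus has order $m^{-p}$, where $p=\sum(b-1)$, and connectedness requires $p\ge a-1$. Its blocks have size at most $p+1$, and it has at most $2p$ factors. The coefficient of $m^{-p}$ is therefore a polynomial in $M_2,\dots,M_{p+1}$, which does not depend on $L$ when $p<L$.

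Put $s=p-a+1$. When $s=0$ and $a\ge2$, a block of size $a$ must be the only block, and it contributes $\kappa_\alpha(Z)$. When $a=1$, the first nonzero term is $-\operatorname{cov}(Z,U)/m$. This proves (a).

For (b), write $T_j-\mu=\bar Z_j+r_j$ for $j=0,\dots,K$. Then $E|r_0|^2\le C/n^2$, while $Er_j=\beta$ and $E|r_j|^2\le C/m^2$ for $j\ge1$. The linear terms cancel in
$$\bar T-\beta-T_0=K^{-1}\sum_{j\ge1}(r_j-\beta)-r_0,$$
and the $r_j$ with $j\ge1$ are independent. ∎

**Lemma D.2.** *There is $\rho>0$ such that the following hold for $\mu\in\mu(\Theta_0)$ and $x,x'$ within $\rho$ of $\mu$.*

*(i) $W_2(\Pi_x,\delta_{\vartheta(x)})\le Cn^{-1/2}$.*

*(ii) $\mathrm{TV}(\Pi_x,\Pi_{x'})\le C\sqrt n\,|x-x'|$.*

*(iii) If $x_n,x_n'\to\mu$ and $\sqrt n(x_n-x_n')\to v\ne0$, then $\mathrm{TV}(\Pi_{x_n},\Pi_{x_n'})$ has a positive limit depending only on $\mu$ and $v$.*

*Proof.* Choose $\rho$ so that $\vartheta(x)$ stays in a compact subset of the interior of $\Theta$. On $\Theta$, the function $\theta\cdot x-\psi(\theta)$ lies below its maximum by an amount between $c|\theta-\vartheta(x)|^2$ and $C|\theta-\vartheta(x)|^2$. This gives (i).

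Along the segment from $x$ to $x'$, the derivative of the density has $L^1$ norm at most $n|x-x'|$ times the mean absolute deviation of $\theta$. So (ii) follows from (i).

For (iii), substitute $\theta=\vartheta(x_n)+u/\sqrt n$. By dominated convergence, $\Pi_{x_n}$ is within $o(1)$ in total variation of the normal law with mean $\vartheta(x_n)$ and covariance $\vartheta'(\mu)/n$. The same holds for $x_n'$, and $\sqrt n$ times the difference of the two means tends to $\vartheta'(\mu)v$. ∎

The next lemma is a uniform version of the expansion of Bhattacharya and Ghosh (1978). We write $\phi_\Sigma$ for the centered normal density with covariance $\Sigma$.

**Lemma D.3.** *For every $B$ there are $D$ and $C$ with the following property. Under any regular law, the distribution of $X$ is within $Cm^{-B}$ in variation norm of $\phi_\Sigma(1+m^{-1/2}p)$, for a polynomial $p$ of degree at most $D$ with coefficients bounded by $C$.*

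*Proof.* By minimality, there are bounded sets $A_0,\dots,A_d$, each of positive probability for $t(Y)$, such that $|\det((t_i,1))_{i=0}^d|\ge c$ whenever $t_i\in A_i$. For such $t_i$, the map $(w_i)\mapsto\sum_iw_i(t_i,1)$ is linear with determinant bounded away from zero. On the event $t(Y)\in\bigcup_i A_i$, every regular sample law dominates a fixed multiple of $P_{\theta_0}\otimes G$.

Hence the law of a sum of $d+1$ copies of $(Rt,R)$ dominates $c_1f$, for a fixed $c_1>0$ and a fixed bounded probability density $f$. The vector $(Z,U)$ is a uniformly invertible affine image of $(Rt,R)$. In particular, its covariance $\Gamma$ is uniformly positive definite.

Group the $m$ terms into blocks of $d+1$, leaving at most $d$ over. Regard each block sum as drawn from $f$ with probability $c_1$. Discard the event that fewer than two blocks are so drawn, which has probability $O(e^{-cm})$. For any fixed $u_0>0$, the remaining part of the law of the sum has Fourier transform bounded by $Ce^{-cm}|\hat f(u)|^2$ on $|u|\ge u_0$. This bound is integrable because $f\in L^2$.

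For low frequencies we use the standard expansion in Bhattacharya and Rao (1976, Section 9). For each $N$, the characteristic function of $S=\sqrt m(\bar Z,\bar U)$ differs from the transform of its Edgeworth approximation $g_m$ by at most
$$Cm^{-N/2}(1+|u|)^Ce^{-c|u|^2}\qquad(|u|\le c\sqrt m).$$
Here $g_m=\phi_\Gamma(1+m^{-1/2}p_1)$, where $p_1$ has bounded degree and coefficients. All constants depend only on $N$, the dimension, and bounds on the moments and on $\Gamma^{-1}$.

Fourier inversion bounds the difference of densities by $Cm^{-N/2}$. Integrate over the ball of radius $m$ and use Markov's inequality outside it. For $N$ large, the law of $S$ is within $Cm^{-B}$ of $g_m$ in variation norm.

Finally, $X=S_1/(1+\varepsilon S_2)$, where $\varepsilon=m^{-1/2}$ and $S_2$ is the last coordinate of $S$. Restricting to $|S_2|\le m^{1/4}$ costs $O(m^{-B})$. The image of the restricted $g_m$ has density
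$$\int_{|u|\le m^{1/4}}(1+\varepsilon u)^d\,g_m\big((1+\varepsilon u)x,u\big)\,du .$$
Expand the integrand in powers of $\varepsilon u$ below an integer order $N'\ge2B$. The remainder is at most $C\varepsilon^{N'}(1+|x|+|u|)^Ce^{-c(|x|^2+u^2)}$, whose integral is $O(m^{-B})$. Each remaining term is a polynomial times $\phi_\Gamma(x,u)$. Its integral over $u$ may be extended to $\mathbb R$ at negligible cost, and is then a polynomial times $\phi_\Sigma(x)$. The leading term is $\phi_\Sigma$. ∎

**Lemma D.4.** *For every $B$ there is $D$ with the following property. Let two regular laws satisfy $|\mu-\mu'|+|\Sigma-\Sigma'|\le C_0/m$, and put $X=\sqrt m(T-\mu)$ and $X'=\sqrt m(T'-\mu)$. Then the Hellinger distance $H$ between the laws of $T$ and $T'$ satisfies*
$$H^2\le C\max_{1\le|\alpha|\le D}|\kappa_\alpha(X)-\kappa_\alpha(X')|^2+Cm^{-B},$$
*where $C$ may depend on $B$ and $C_0$.*

*Proof.* Apply Lemma D.3 to both laws with $B+1$ in place of $B$. The approximation for $X'$ is shifted by $O(m^{-1/2})$ and uses the covariance $\Sigma+O(1/m)$. Expand it in the shift and the covariance by Taylor's formula in $L^1$. After enlarging $D$, the laws of $X$ and $X'$ are within $Cm^{-B-1}$ of
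$$f=\phi_\Sigma(1+m^{-1/2}p)\quad\text{and}\quad \tilde f=\phi_\Sigma(1+m^{-1/2}\tilde p),$$
where $p$ and $\tilde p$ have degree at most $D$ and bounded coefficients.

On $A=\{|x|\le m^{1/(4D)}\}$, both functions exceed $\phi_\Sigma/2$ for large $m$. Outside $A$, the absolute moments of order at most $D$ of both laws and both approximations are $O(m^{-B})$. Squared Hellinger distance is bounded by the variation norm, so the triangle inequality gives
$$H^2\le C\int(f-\tilde f)^2/\phi_\Sigma+Cm^{-B}.$$

The ratio $(f-\tilde f)/\phi_\Sigma$ is a polynomial of degree at most $D$, and the Gram matrix of such monomials in $L^2(\phi_\Sigma)$ has a bounded inverse. The integral is therefore at most $C\max_{|\alpha|\le D}|\int x^\alpha(f-\tilde f)|^2$.

Since $|x^\alpha|\le m^{1/4}$ on $A$, these moments of $f$ and $\tilde f$ differ from those of $X$ and $X'$ by $O(m^{-B})$. Moments are polynomials in the cumulants, which are bounded, and the claim follows. ∎

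**Lemma D.5.** *Either (A4) holds outside a closed Lebesgue null set of parameters, or (A5) does.*

*Proof.* Let $\mathcal I$ be the space of polynomials of degree at most two that vanish almost surely at $t(Y)$. Expanding its elements about $\mu$ shows that $a+b\cdot z$ is a quadratic form in $z$ exactly when $(a,b)$ lies in the image of
$$\mathcal I\ni p\mapsto(p(\mu),\nabla p(\mu)).$$
Thus (A4) says that this map is onto. The set of $\mu$ at which it is not onto is algebraic, so it is either closed and null or all of $\mathbb R^d$. The first case gives (A4) outside a closed null set.

In the second case, if $\mathcal I=\{0\}$, then (A5) holds everywhere. Otherwise take a nonzero $p\in\mathcal I$. Wherever $p(\mu)\ne0$, the image cannot contain $\{0\}\times\mathbb R^d$, since the map would then be onto. So (A5) holds off the zero set of $p$. The diffeomorphism $\vartheta$ transfers these statements from $\mu$ to $\theta$. ∎
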